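# Pass@$k$ Thought Pruning under Unknown Correlation: The Optimal Loss Is $\Theta(\sqrt{\log k})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Thought pruning continues only $k$ of $N$ partial reasoning rollouts, and it succeeds if one of them ends in a correct answer. In the latent Gaussian model of Salmani, Javanmard, Gupta and Razaviyayn, the right balance between quality and diversity is set by a correlation strength $\rho$. This parameter cannot be inferred from the success probabilities of individual rollouts. We ask how well one can prune without knowing it. Committing to a guess can cost a polynomial factor in $k$. In contrast, we show that every pool has a single ordering whose first $k$ rollouts are within a factor $O(\sqrt{\log k})$ of the optimal pass@$k$, for every $k$ and every $\rho\in[0,\infty]$ at once. The ordering is computable in randomized polynomial time. No rule can improve on this rate, even if it is told that $\rho\in[1,\sqrt2]$. The main tool is a dimension-free second-order inequality for the exceedance probability of a Gaussian maximum along an interpolation between two covariances.

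## 1 Introduction

Sampling many rollouts improves the chance that a reasoning model solves a problem, but finishing all of them is expensive. A pruning rule inspects short prefixes and decides which rollouts to continue. Linear Probe keeps those predicted most likely to succeed [2], while RepExp keeps those with the most varied representations [3].

Salmani et al. [1] derive the balance between these two rules from a latent Gaussian model, in which similar rollouts tend to fail together. Their method, PKTP, greedily optimizes a second-order surrogate of pass@$k$ and returns nested sets, so that $k$ can be chosen late. They show that a correlation strength $\rho$ governs how quickly the method turns from quality to diversity, and they run it at $\rho=1$.

The value of $\rho$ may differ from one question to the next, and no outcome has been observed when the pruning decision is made. This raises a natural question: *can $\rho$ be left open as well as $k$?* We determine the worst-case cost of leaving both open, up to a constant factor.

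**Contributions.** First, we construct one ordering that loses $O(\sqrt{\log k})$ for all budgets and all strengths (Theorem 3). Standard tools give $O(\log k)$, and the improvement rests on a new Gaussian inequality (Theorem 1). Second, we prove a matching lower bound for all rules, including randomized and computationally unbounded ones (Theorem 4). Third, we show that the natural alternatives lose polynomial factors. This includes PKTP itself when it is given the correct parameters (Proposition 1).

## 2 Problem Formulation and Related Work

**Setup.** Rollout $i\in[N]$ has a unit representation $h_i\in\mathbb R^d$ and a success probability $p_i\in(0,1)$, as a calibrated probe would report. We index the rollouts so that $p_1\ge\dots\ge p_N$. Let $\Phi$ be the standard Gaussian CDF, $\bar\Phi=1-\Phi$, and $t_i=\bar\Phi^{-1}(p_i)$. At strength $\rho\ge0$, rollout $i$ is correct when

$$q_i+\rho\,h_i^\top\mathbf f+\mathbf m_i>0,\qquad q_i=-t_i\sqrt{1+\rho^2},$$

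where $\mathbf f\sim\mathcal N(0,I_d)$ and $\mathbf m\sim\mathcal N(0,I_N)$ are independent. For each $\rho$ this is the model of [1]. Their weak-correlation expansion holds $q_i$ fixed as $\rho$ varies. We hold $p_i$ fixed, so that $\rho$ affects only the dependence between outcomes.

Writing $\rho=\tan\alpha$, rollout $i$ is correct when

$$X_i(\alpha):=\sin\alpha\;h_i^\top\mathbf f+\cos\alpha\;\mathbf m_i>t_i .$$

This also defines the case $\rho=\infty$. Distinct coordinates have correlation $r\,h_i^\top h_j$, where $r=\sin^2\alpha$.

**Objective.** Let $P_\rho(S)$ be the probability that $S$ contains a correct rollout, and let $\mathrm{OPT}_\rho(k)=\max_{|S|\le k}P_\rho(S)$. We seek a set of at most $k$ rollouts with a large value of

$$\inf_{\rho\in[0,\infty]}\ \frac{P_\rho(S)}{\mathrm{OPT}_\rho(k)} .$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

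**Related work.** When $\rho$ is known, $P_\rho$ is monotone and submodular [5], and greedy selection achieves $1-1/e$ [4]. Related selection problems with a known distribution are studied in [6, 7]. Robust submodular optimization competes with the best set for a worst-case objective [8], but does not say how good that set is. Seeking one solution for a whole family of objectives is an established theme in network design [9].

The known comparisons between correlation structures that bear on our question are first-order. They include the correlation gap [10] and Slepian's inequality [11]. Adamczyk, Ueltzen and Vondrák [12] recently applied a comparison of the latter type to thresholded Gaussians with fixed marginals. We know of no earlier bound on the objective above.

Our proof uses Ehrhard's inequality [13]. Its consequence that a convex function of a Gaussian vector has convex Gaussian quantiles is known; see [14]. We apply this fact jointly in the scale parameters.

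## 3 Method

We first study how the pass probability of a fixed set changes with $\rho$. We then show that a few sets cover all strengths, and we merge these sets into one ordering.

### 3.1 Dependence on the correlation strength

If $p_1>1/2$, rollout 1 alone is within a factor 2 of optimal, so assume $p_1\le1/2$. For a budget $k$, call a set *admissible* if it is nonempty, has size at most $k$, and contains only rollouts with $p_i\ge p_1/k$. Define

$$R=\sqrt{\log(ek)},\qquad T=\sqrt{t_1^2+2R^2},\qquad y_S(\alpha)=-\log P_{\tan\alpha}(S).$$

The thresholds in an admissible set lie in $[0,T]$ (Appendix A.1).

**Lemma 1 (First-order bounds).** *Let $\alpha,\alpha'\in[0,\pi/2]$.*

*(a) If $S$ is nonempty and $\alpha'\le\alpha$, then $y_S(\alpha')\le y_S(\alpha)+1$.*

*(b) If $S$ is admissible, then $|y_S(\alpha)-y_S(\alpha')|\le1+CT^2|\alpha-\alpha'|$.*

The proof is in Appendix B.1. Part (a) already gives a logarithmic guarantee. Let $G=\mathrm{OPT}_0(k)/\mathrm{OPT}_\infty(k)\le k$. By (a), the range of $\rho$ splits into $J=O(2+\log G)$ intervals on each of which the optimum varies by a constant factor. At the right endpoint of each interval, take an optimal set of size $\lfloor k/J\rfloor$. By subadditivity and (a), their union loses a factor $O(J)=O(\log(ek))$. (If $J>k$, rollout 1 suffices.)

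To do better, we need to show that each $y_S$ is nearly concave. This holds for an interpolation between any two Gaussian vectors.

**Theorem 1 (Second-order inequality).** *Let $U,V$ be independent centered Gaussian vectors in $\mathbb R^n$ with unit-variance coordinates. Let $T\ge1$, $t\in[0,T]^n$, and*

$$y(\alpha)=-\log\Pr[\,\exists i:\ \sin\alpha\,U_i+\cos\alpha\,V_i>t_i\,].$$

*Suppose that $\alpha_j\in[0,\pi/2]$ and $y(\alpha_j)\ge y_j>1$ for $j=1,2$, with $y_1/y_2\in[1/4,4]$. Then*

$$y\Big(\frac{\alpha_1+\alpha_2}2\Big)\ \ge\ \frac{y_1+y_2}2-C_1\Big(1+T^2(\alpha_1-\alpha_2)^2+\frac{(y_1-y_2)^2}{\min(y_1,y_2)}\Big),$$

*where $C_1\ge1$ is an absolute constant.*

The proof is in Appendix B.2. The bound does not depend on $n$ or on the two covariances. The key step replaces $U$ and $V$ by two scalar Gaussians while preserving both the law of the maximum and its convexity in the mixing weights.

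### 3.2 A small portfolio of sets

**Theorem 2 (Portfolio).** *There is an absolute constant $C_2$ with the following property. Let $\mathcal F$ be a nonempty family of admissible sets, and let $Y=\min_{S\in\mathcal F}y_S$. Then $[0,\pi/2]$ is covered by at most $CR$ intervals, on each of which a single $S\in\mathcal F$ satisfies $y_S\le Y+C_2$.*

The proof is in Appendix B.3. The square root has a simple source: a concave function whose slope is at most $R^2$ in absolute value on a unit interval lies within a constant of the minimum of $O(R)$ tangent lines. Theorem 1 lets us apply this fact after a change of variables on each range of values of $Y$.

### 3.3 Subset selection

For each $n=1,2,4,\dots$ up to $N$, we build a set $U_n$ in three steps.

1. Place a grid of mesh at most $T^{-2}$ on $[0,\pi/2]$, with $T$ and admissibility defined for budget $n$.
2. At each grid point, greedily select an admissible set for the exact pass probability, estimated by sampling.
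3. Sweep the grid from left to right. At each step, choose the greedy set that stays within a fixed constant of the best one for the longest run. Let $U_n$ be the union of the chosen sets.

The ordering lists rollout 1, then $U_1,U_2,U_4,\dots$ without repetitions, and then the remaining rollouts.

**Theorem 3 (Universal ordering).** *Every pool has an ordering whose first $k$ rollouts $S_k$ satisfy*

$$P_\rho(S_k)\ \ge\ \frac{c}{\sqrt{\log(ek)}}\ \mathrm{OPT}_\rho(k)\qquad\text{for all }k\le N\text{ and all }\rho\in[0,\infty].$$

*With real arithmetic and Gaussian sampling, it can be found with probability $1-\delta$ in time polynomial in $N$, $d$, $\log(1/p_1)$ and $\log(1/\delta)$.*

The proof is in Appendix B.4. The rate cannot be improved, even for a single known budget and a narrow range of strengths.

**Theorem 4 (Lower bound).** *For every sufficiently large $k$ there is a pool with the following property. For every random set $S$ of size at most $k$, some $\rho\in[1,\sqrt2]$ satisfies*

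$$\mathbb E\,P_\rho(S)\ \le\ \frac{C}{\sqrt{\log k}}\ \mathrm{OPT}_\rho(k).$$

The proof is in Appendix B.5. The representations in this pool are linearly independent, so its qualities are exactly those of a linear probe.

### 3.4 Relation to Linear Probe and PKTP

Rules that commit to one strength can do much worse than the ordering of Theorem 3.

**Proposition 1 (Cost of committing).**

*(a) For each $\rho>1$ there is $c_\rho>0$ such that, for all large $k$, some pool has the following property: the exact maximizer $S$ of $P_1$ over $|S|\le k$ satisfies $P_\rho(S)\le k^{-c_\rho}\,\mathrm{OPT}_\rho(k)$.*

*(b) For all large $k$ there is a pool with $\mathrm{OPT}_1(k)\ge0.39$ on which Linear Probe and PKTP, given the true qualities at $\rho=1$, both return a set with $P_1(S)\le k^{-(3-2\sqrt2)+o(1)}$.*

The proof is in Appendix B.6. Part (b) is consistent with the $1-1/e$ guarantee of [1], which concerns the surrogate. It shows that this guarantee does not transfer to the true pass@$k$.

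## 4 Conclusion

Not knowing the correlation strength costs a factor $\Theta(\sqrt{\log k})$ in the worst case, and one nested sequence of sets attains this for every budget. Our results are theoretical, and we have not optimized the constants. The lower bound uses pools whose optimal pass rate varies greatly with $\rho$, which is necessary by the $O(2+\log G)$ bound of Section 3.1. A natural next step is to allow $D$ representations with unknown weights, where the one-parameter result suggests a loss of $(\log k)^{D/2}$.

## A Derivations

### A.1 Gaussian facts

Let $\phi$ be the standard Gaussian density. The standard bounds $x<\phi(x)/\bar\Phi(x)\le\max(x,0)+1$ imply, for $x,a,\delta\ge0$,

$$\frac{e^{-x^2/2}}{3(x+1)}\le\bar\Phi(x)\le e^{-x^2/2},\qquad \bar\Phi\big(\sqrt{x^2+a}\big)\le e^{-a/2}\bar\Phi(x),\qquad \bar\Phi(x-\delta)\le e^{\delta(x+1)}\bar\Phi(x).\tag{1}$$

In particular, if $t_1\ge0$ and $p_i\ge p_1/k$, then $t_i^2\le t_1^2+2\log k\le T^2$.

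Let $\gamma$ be the standard Gaussian measure and $\mathbb B$ the closed unit ball. We use two published inequalities, for nonempty closed convex sets $K,K'$.

- **Ehrhard's inequality [13].** For $\mu\in[0,1]$, $\ \Phi^{-1}\gamma(\mu K+(1-\mu)K')\ge\mu\,\Phi^{-1}\gamma(K)+(1-\mu)\,\Phi^{-1}\gamma(K')$.
- **Gaussian isoperimetry [15].** If $\gamma(K)\ge\Phi(a)$ and $\varepsilon\ge0$, then $\gamma(K+\varepsilon\mathbb B)\ge\Phi(a+\varepsilon)$.

### A.2 Shifting the thresholds

The next lemma uses the conditioning argument of [16].

**Lemma 2.** *Let $X$ be a centered Gaussian vector with unit variances, let $t_i\in[0,T]$, and let $M=\max_i(X_i-t_i)$. For $s,\delta\ge0$,*

$$\Pr[M>s-\delta]\le e^{\delta(T+s+1)}\Pr[M>s].$$

*Proof.* Let $E_i$ be the event that $i$ is the smallest maximizing index. Write $X_j=r_{ij}X_i+\xi_j$, where $\xi$ is independent of $X_i$ and $r_{ij}\le1$. Given $\xi$, each difference $X_j-X_i$ is nonincreasing in $X_i$. So, up to a null set, $E_i=\{X_i>a\}$ for some $a\in[-\infty,\infty]$ depending on $\xi$. Hence

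$$\Pr[E_i,\,M>s\mid\xi]=\bar\Phi(\max(a,t_i+s)).$$

Lowering $s$ by $\delta$ multiplies this by at most $\bar\Phi(t_i+s-\delta)/\bar\Phi(t_i+s)$. Apply (1), average over $\xi$, and sum over $i$. ∎

### A.3 Equicorrelated groups

Define $\tau$ by $\bar\Phi(\tau)=1/k$, so that $\tau\sim\sqrt{2\log k}$, and take $k$ large.

**Lemma 3.** *Consider $k$ rollouts with scores $X_i=\sqrt\varrho\,g+\sqrt{1-\varrho}\,m_i$, where $g,m_1,\dots,m_k$ are independent standard Gaussians and $\varrho\in[1/4,1)$. Let their common threshold be $t\in[\tau,2\tau]$, and put $p=\bar\Phi(t)$ and $s=\tau-t\sqrt{1-\varrho}$.*

*(a) If $\varrho\le1/2$ and $s\le-1$, each rollout is the only correct one with probability at least $p/11$.*

*(b) If $s>0$, any $n\le k$ of them contain a correct one with probability at most $np\,e^{-s^2/128}+9\tau e^{-s\tau/4}\,kp$.*

*Proof.* Given $X_1=x$, we have $g\sim\mathcal N(\sqrt\varrho\,x,\,1-\varrho)$.

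(a) The event $\{t<X_1\le t+1,\ g\le\sqrt\varrho\,t+1\}$ has probability at least $(p/2)(1/2)$. On this event, another rollout $j$ is correct only if

$$m_j>t\sqrt{1-\varrho}-\sqrt{\varrho/(1-\varrho)}\ge\tau .$$

So no other rollout is correct with conditional probability at least $(1-1/k)^{k-1}\ge1/e$. Finally, $4e<11$.

(b) Put $a=\sqrt\varrho\,t-s/8$, which is positive because $s\le\tau$. The conditional law of $g$ gives $\Pr[X_i>t,\ g\le a]\le p\,e^{-s^2/128}$. It remains to bound $\Pr[g>a]\le e^{-a^2/2}$. We have $a^2\ge\varrho t^2-s\tau/2$, and (1) gives $kp\ge e^{(\tau^2-t^2)/2}/(9\tau)$. Also $\tau^2-(1-\varrho)t^2=s(2\tau-s)\ge s\tau$. Together these give $e^{-a^2/2}\le9\tau e^{-s\tau/4}kp$. ∎

## B Proofs

Each $y_S$ is continuous, because $X(\alpha)$ is continuous in $\alpha$ and $\Pr[X_i(\alpha)=t_i]=0$. The same holds for $y$ in Theorem 1.

### B.1 Proof of Lemma 1

(a) This is the correlation gap argument [10], applied conditionally. Let $\alpha'<\alpha$ and $a=\sin\alpha'/\sin\alpha$. Let $m'$ be a standard Gaussian vector and $X'$ a copy of $X(\alpha)$, both independent of $X(\alpha)$. Comparing covariances,

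$$X(\alpha')\overset d=aX(\alpha)+\sqrt{1-a^2}\,m',\qquad X(\alpha)\overset d=aX(\alpha)+\sqrt{1-a^2}\,X'.$$

Conditionally on $X(\alpha)$, both right-hand sides give rollout $i$ the same success probability $\pi_i$. The first has conditional pass probability

$$1-\prod_{i\in S}(1-\pi_i)\ge(1-1/e)\min\Big(1,\sum_{i\in S}\pi_i\Big).$$

The second has conditional pass probability at most $\min(1,\sum_{i\in S}\pi_i)$. Taking expectations proves (a).

(b) Let $\Delta=|\alpha-\alpha'|$. Each $X_i(\alpha')-X_i(\alpha)$ is a centered Gaussian with standard deviation at most $\Delta$. Since $k\le e^{T^2/2}$, for a large absolute $C$ these differences are at most $CT\Delta$ for all $i\in S$, except with probability

$$ke^{-C^2T^2/2}\le\tfrac12\bar\Phi(T)\le\tfrac12e^{-y_S(\alpha')}.$$

Lemma 2 now gives $\frac12e^{-y_S(\alpha')}\le e^{CT(T+1)\Delta}e^{-y_S(\alpha)}$. Exchanging $\alpha$ and $\alpha'$ completes the proof. ∎

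### B.2 Proof of Theorem 1

#### B.2.1 Reduction to two scalar Gaussians

**Lemma 4.** *Let $\Theta$ be convex, and let $G:\Theta\times\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz in its second argument. For $b>0$ and $z\in\mathbb R$, let $\widetilde G(\theta,b,z)$ be the lower $\Phi(z/b)$-quantile of $G(\theta,b\omega)$, where $\omega\sim\mathcal N(0,I_n)$. Then:*

1. *For $g\sim\mathcal N(0,1)$, the variable $\widetilde G(\theta,b,bg)$ has the law of $G(\theta,b\omega)$.*
2. *$|\widetilde G(\theta,b,z)-\widetilde G(\theta',b,z)|\le\sup_x|G(\theta,x)-G(\theta',x)|$.*
3. *$\widetilde G$ is jointly convex in $(\theta,b,z)$ and 1-Lipschitz in $z$.*

*Proof.* The first two claims are general properties of quantiles. For the third, let $K(\theta,s)=\{x:G(\theta,x)\le s\}$, which is closed and convex. Then

$$\widetilde G(\theta,b,z)\le s\iff\gamma\big(K(\theta,s)/b\big)\ge\Phi(z/b).$$

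Suppose this holds at $(\theta_j,b_j,z_j,s_j)$ for $j=1,2$. Let bars denote a convex combination with weights $\lambda_j$, and put $\mu_j=\lambda_jb_j/\bar b$, so that $\mu_1+\mu_2=1$. Convexity of $G$ gives

$$K(\bar\theta,\bar s)/\bar b\ \supseteq\ \mu_1K(\theta_1,s_1)/b_1+\mu_2K(\theta_2,s_2)/b_2 .$$

By Ehrhard's inequality, the left side has measure at least $\Phi(\mu_1z_1/b_1+\mu_2z_2/b_2)=\Phi(\bar z/\bar b)$. So the epigraph of $\widetilde G$ is convex.

Finally, $K(\theta,s+\varepsilon)\supseteq K(\theta,s)+\varepsilon\mathbb B$. Isoperimetry gives $\widetilde G(\theta,b,z+\varepsilon)\le\widetilde G(\theta,b,z)+\varepsilon$, and $\widetilde G$ is nondecreasing in $z$. ∎

Write $U_i=a_i^\top\omega$ and $V_i=a_i'^\top\omega'$, where $a_i,a_i'$ are unit vectors and $\omega,\omega'$ are independent standard Gaussian vectors. Apply Lemma 4 to $\max_i(a_i^\top x+a_i'^\top x'-t_i)$, first in $x'$ and then in $x$. Claim 2 preserves the Lipschitz bounds at both steps.

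We obtain a convex function $F$ on $(0,\infty)^2\times\mathbb R^2$ that is 1-Lipschitz in each of its last two coordinates. For every $b\in(0,\infty)^2$ it satisfies

$$F(b,\,b\odot g)\ \overset d=\ M(b):=\max_i\,(b_1U_i+b_2V_i-t_i),\qquad g\sim\mathcal N(0,I_2),\tag{2}$$

where $\odot$ is the coordinatewise product.

#### B.2.2 Dilations in the plane

**Lemma 5.** *Let $g\sim\mathcal N(0,I_2)$, and let $K\subseteq\mathbb R^2$ be closed and convex with $\Pr[g\notin K]\le e^{-u^2}$, where $u\ge1$. For $s\in[1/2,2]$,*

$$\Pr[sg\notin K]\le\exp\big(-u^2/s^2+C|s-1|u\big).$$

*Proof.* Define $w>0$ by $\bar\Phi(w)=e^{-u^2}$. A point $x\notin K$ lies in a half-plane disjoint from $K$, and that half-plane has measure at least $\bar\Phi(\|x\|)$. Hence $K\supseteq w\mathbb B$.

Let $L\in[w,\infty]$ be the distance from the origin at which a ray of uniformly random direction leaves $K$. Since $\Pr[\|g\|>x]=e^{-x^2/2}$,

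$$\Pr[sg\notin K]=\mathbb E\,e^{-L^2/(2s^2)}.$$

For $s\ge1$, Jensen's inequality bounds this by $\Pr[g\notin K]^{1/s^2}\le e^{-u^2/s^2}$. For $s<1$, it is at most $e^{-u^2}e^{-(s^{-2}-1)w^2/2}$. By (1), $w\le\sqrt2u$ and $w^2/2\ge u^2-\log(3w+3)\ge u^2-Cu$. The claim follows. ∎

#### B.2.3 The midpoint bound

By lowering both $y_j$ by a factor close to 1 and using continuity, we may assume that $\alpha_j\in(0,\pi/2)$. Put

$$b^j=(\sin\alpha_j,\cos\alpha_j),\qquad u_j=\sqrt{y_j},\qquad\Delta=|\alpha_1-\alpha_2|,\qquad\sigma=|u_1-u_2|.$$

Let bars denote averages over $j$, and let $s_j=u_j/\bar u\in[2/3,4/3]$.

The sets $K_j=\{x:F(b^j,b^j\odot x)\le0\}$ are closed and convex, and (2) gives $\Pr[g\notin K_j]\le e^{-u_j^2}$. By Lemma 5, the three conditions

$$s_1g\in K_1,\qquad s_2g\in K_2,\qquad\|g\|\le2\bar u$$

hold together except with probability $3e^{-\bar u^2+C\sigma}$.

When they hold, convexity gives $F\big(\bar b,\tfrac12(s_1b^1+s_2b^2)\odot g\big)\le0$. Since $s_1+s_2=2$,

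$$\tfrac12(s_1b^1+s_2b^2)=\bar b+\tfrac14(s_1-s_2)(b^1-b^2).$$

The Lipschitz bound and Cauchy–Schwarz therefore give

$$F(\bar b,\bar b\odot g)\le\frac{\sigma}{4\bar u}\,\Delta\,\|g\|\le\frac{\sigma\Delta}2 .$$

By (2),

$$\Pr[M(\bar b)>\sigma\Delta/2]\le3e^{-\bar u^2+C\sigma}.\tag{3}$$

Now $\bar b=\cos(\Delta/2)\,(\sin\bar\alpha,\cos\bar\alpha)$, where $\cos(\Delta/2)\ge\max(1/2,\,1-\Delta^2/8)$. Put $\delta=\sigma\Delta+T\Delta^2/4$. If $M(\sin\bar\alpha,\cos\bar\alpha)>\delta$, then

$$M(\bar b)>\delta/2-T\Delta^2/8=\sigma\Delta/2 .$$

Lemma 2 with $s=\delta$, together with (3), yields

$$y(\bar\alpha)\ge\bar u^2-C\sigma-\delta(T+\delta+1)-\log3\ \ge\ \bar u^2-C(1+\sigma^2+T^2\Delta^2).$$

Finally, $\bar u^2=(y_1+y_2)/2-\sigma^2/4$ and $\sigma^2\le(y_1-y_2)^2/\min(y_1,y_2)$. ∎

### B.3 Proof of Theorem 2

Call an interval *good* if a single $S\in\mathcal F$ satisfies $y_S\le Y+C$ on it. The minimum $Y$ inherits both bounds of Lemma 1.

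#### B.3.1 Envelopes of concave functions

The following is a version of the classical square-root bound for piecewise linear approximation [17].

**Lemma 6.** *Let $W$ be the minimum of finitely many concave functions $W_S$ on a compact interval $J$. Suppose that $|W(x)-W(x')|\le B+\Lambda|x-x'|$ on $J$, where $B\ge1$. Then $J$ is covered by $O(1+\sqrt{\Lambda|J|})$ intervals, on each of which a single $W_S$ is at most $W+4B$.*

*Proof.* We may assume $|J|>0$. Increase $\Lambda$ so that $\Lambda|J|=n^2$ for an integer $n\ge2$ with $n=O(1+\sqrt{\Lambda|J|})$ for the original $\Lambda$.

At each interior point $x$, choose $S_x$ attaining the minimum and a supergradient $\sigma_x$ of $W_{S_x}$ at $x$. Then $\sigma_x$ is also a supergradient of $W$, so it is nonincreasing in $x$. For interior $x,x'$,

$$W_{S_x}(x')\le W(x)+\sigma_x(x'-x)\le W(x')+(\sigma_x-\sigma_{x'})(x'-x).$$

Remove a piece of length $1/\Lambda$ from each end of $J$. On the remainder, comparing $W(x)$ with $W(x\pm1/\Lambda)$ gives $|\sigma_x|\le2B\Lambda$. Cut the remainder into at most $2n$ intervals on which $x$ varies by at most $|J|/n$ and $\sigma_x$ by at most $4B\Lambda/n$. On each of them, the last term of the display is at most $4B$.

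For a removed piece, let $x$ be its inner endpoint. Then $W_{S_x}(x')\le W(x)+2B\le W(x')+4B$ throughout that piece. ∎

#### B.3.2 One range of values

Let $A=4C_1$.

**Lemma 7.** *There is an absolute constant $v_0\ge16A$ with the following property. Suppose that $v\le Y\le v+D$ on $I=[a,a+\ell]\subseteq[0,\pi/2]$, where $v\ge v_0$ and $1\le D\le v/(8A)$. Put $\eta=\sqrt D/T$. Then:*

*(i) $I\cap[a+\eta,\infty)$ is covered by $O(\sqrt D+T\ell)$ good intervals.*

*(ii) $I\cap[a,a+\eta]$ is covered by $O(1+T^{1/2}D^{1/4})$ good intervals.*

*Proof.* On $I$, define

$$\tilde y_S=\min\Big(y_S,\ v+\frac v{4A}\Big),\qquad\psi(y)=y-\frac{A(y-v)^2}{v},\qquad W_S(\alpha)=\psi(\tilde y_S(\alpha))-AT^2(\alpha-a)^2 .$$

The values of $\tilde y_S$ lie in $[v,\,v+v/(4A)]$, where $1/2\le\psi'\le1$.

*Near-concavity.* Apply Theorem 1 with $y_j=\tilde y_S(\alpha_j)$, and let $E$ be its error term. Since $\bar y$ does not exceed the truncation level, $\tilde y_S(\bar\alpha)\ge\bar y-E$. Hence $\psi(\tilde y_S(\bar\alpha))\ge\psi(\bar y)-E$.

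At the midpoint, the two quadratic terms in $W_S$ gain $C_1(y_1-y_2)^2/v$ and $C_1T^2(\alpha_1-\alpha_2)^2$ over their averages. These gains cancel the nonconstant part of $E$, so

$$W_S(\bar\alpha)\ge\tfrac12\big(W_S(\alpha_1)+W_S(\alpha_2)\big)-C_1 .$$

It follows that the least concave majorant $\widehat W_S$ is at most $W_S+2C_1$, as in [18]. Indeed, let $\mu$ be the largest excess of a given chord over $W_S$. The point attaining $\mu$ is the midpoint of the nearer endpoint of the chord's interval and another point of that interval. Thus $\mu\le\mu/2+C_1$.

Let $\widehat W=\min_S\widehat W_S$, which is concave, and let

$$W=\min_SW_S=\psi(Y)-AT^2(\alpha-a)^2 .$$

Then $W\le\widehat W\le W+2C_1$. We apply Lemma 6 to the functions $\widehat W_S$, with $B=1+2C_1$.

*Part (i).* For $a+\eta\le x<x'$ in $I$, concavity gives

$$\frac{\widehat W(x')-\widehat W(x)}{x'-x}\le\frac{\widehat W(x)-\widehat W(a)}{x-a}\le\frac{D+2C_1}{\eta}\le CT\sqrt D .$$

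In the other direction, Lemma 1(a) gives $\widehat W(x')-\widehat W(x)\ge-B-2AT^2\ell\,(x'-x)$. So we may take $\Lambda=C(T\sqrt D+T^2\ell)$. The number of intervals is $O(1+\sqrt{\Lambda\ell})=O(\sqrt D+T\ell)$.

*Part (ii).* By Lemma 1(b) we may take $\Lambda=CT^2$. The number of intervals is $O(1+T\sqrt\eta)=O(1+T^{1/2}D^{1/4})$.

*Removing the truncation.* On each resulting interval, some $S$ has $W_S\le W+4B+2C_1$. Since $\psi'\ge1/2$, this gives $\tilde y_S\le Y+C'$ with $C'=8B+4C_1$. Choose $v_0>8AC'$. Then $\tilde y_S<v+v/(4A)$, so $y_S=\tilde y_S$ and the interval is good. ∎

#### B.3.3 Covering all strengths

Let $C_3$ be a sufficiently large absolute constant.

*Case 1: $t_1\le C_3R$.* Here $T=O(R)$ and $Y\le-\log\bar\Phi(T)=O(T^2)$. The running maximum $Y^*(\alpha)=\max_{\alpha'\le\alpha}Y(\alpha')$ is continuous and nondecreasing. By Lemma 1(a), $Y\le Y^*\le Y+1$.

The initial interval $\{Y^*\le v_0+1\}$, if nonempty, is good. Indeed, the set that is best at its right endpoint has $y_S\le v_0+2$ throughout, and $Y\ge0$.

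For $j\ge0$, put $v_j=v_0(1+1/(16A))^j$ and $I_j=\{v_j+1\le Y^*\le v_{j+1}+1\}$. On the interval $I_j$, Lemma 7 applies with $v=v_j$ and $D=v_j/(8A)$. Nonempty intervals have $v_j=O(T^2)$, the $v_j$ grow geometrically, and each point lies in at most two of the $I_j$. So the total number of good intervals is

$$O\Big(1+\sum_{j:\,I_j\ne\varnothing}\big(v_j^{1/2}+T^{1/2}v_j^{1/4}+T|I_j|\big)\Big)=O(T)=O(R).$$

*Case 2: $t_1>C_3R$.* Put $\beta=8R/t_1$. For $\alpha\le\pi/2-\beta$, we have $1-r=\cos^2\alpha\ge\beta^2/4$. For $i\ne j$, the sum $X_i+X_j$ has variance at most $2(1+r)$. By (1), both rollouts are correct with probability at most

$$\bar\Phi\Big(t_1\sqrt{2/(1+r)}\Big)\le\bar\Phi\Big(\sqrt{t_1^2+8R^2}\Big)\le p_1/k^4 .$$

The Bonferroni inequalities then place the pass probability of every admissible $S$ between $\frac12\sum_{i\in S}p_i$ and $\sum_{i\in S}p_i$. Hence $[0,\pi/2-\beta]$ is good.

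At every angle, the pass probability of an admissible set lies in $[p_1/k,\,kp_1]$. So $v\le Y\le v+D$, where $v=-\log(kp_1)\ge t_1^2/2-R^2$ and $D=2R^2$. For large $C_3$, Lemma 7 applies to $I=[\pi/2-\beta-\eta,\ \pi/2]$. Since $T\le2t_1$, part (i) covers $[\pi/2-\beta,\pi/2]$ by $O(R+T\beta)=O(R)$ good intervals. ∎

### B.4 Proof of Theorem 3

If $p_1>1/2$, any ordering that starts with rollout 1 works. Otherwise, fix a budget $n$ and consider the construction of $U_n$.

*Estimation.* We use the estimator of Karp and Luby [19]. Let $Q$ be the number of correct rollouts in $S$. Then

$$P_\rho(S)=\sum_{i\in S}p_i\,\mathbb E\,[\,1/Q\mid i\text{ is correct}\,],$$

and $1/Q\in[1/n,1]$ under each conditioning. Thus polynomially many samples give relative error $\varepsilon=1/(20n)$. The grid has $O(T^2)=O(\log(eN/p_1))$ points. By a union bound, all estimates in the algorithm have this accuracy with probability $1-\delta$.

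*Greedy sets.* Deleting the rollouts with $p_i<p_1/n$ from an optimal set costs at most $p_1$, and $\{1\}$ is admissible. So the best admissible set attains at least half of $\mathrm{OPT}_\rho(n)$.

Estimation costs each greedy step at most $2\varepsilon$ times the admissible optimum. The analysis of [4] therefore gives a fraction $1-1/e-2n\varepsilon\ge1/2$ of that optimum. Let $\mathcal F$ be the family of greedy sets.

*The sweep.* Call a member of $\mathcal F$ *acceptable* at a grid point if its estimate is at least $e^{-C_2}/2$ times the largest estimate there. On each interval from Theorem 2, one member is acceptable at all grid points.

Starting at the first uncovered grid point, the sweep picks the member that is acceptable for the longest run. Each pick finishes an interval from Theorem 2, so there are $O(\sqrt{\log(en)})$ picks. Lemma 1(b) extends the guarantee from the grid to all angles. Consequently,

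$$|U_n|\le Cn\sqrt{\log(en)},\qquad P_\rho(U_n)\ge c\,\mathrm{OPT}_\rho(n)\quad\text{for all }\rho .$$

*The ordering.* Summing over powers of two, $U_n$ is contained in the first $C_4n\sqrt{\log(en)}$ positions, for an absolute constant $C_4\ge1$. Given $k$, let $n$ be the largest power of two with $n\le k/(C_4\sqrt{\log(ek)})$. Then $U_n\subseteq S_k$. If there is no such power, take $n=1$ and use rollout 1 in place of $U_n$.

In both cases $k/n=O(\sqrt{\log(ek)})$. Subadditivity gives $\mathrm{OPT}_\rho(k)\le\lceil k/n\rceil\,\mathrm{OPT}_\rho(n)$, which proves the theorem. ∎

### B.5 Proof of Theorem 4

*The pool.* Let $J=\lfloor\tau/408\rfloor=\Theta(\sqrt{\log k})$. For $j\in[J]$, define $\pi_j$, $\theta_j$, $\varrho_j$ and $r_j$ by

$$\pi_j=\bar\Phi(\theta_j)=e^{-j}\,\bar\Phi(5\tau/4),\qquad\theta_j\sqrt{1-\varrho_j}=\tau+1,\qquad r_j=\frac12+\frac j{6J}.$$

By (1), $\theta_j=(5/4+o(1))\tau$ uniformly in $j$, and hence $\varrho_j=9/25+o(1)$. The strength $\rho_j=\sqrt{r_j/(1-r_j)}$ lies in $[1,\sqrt2]$.

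Group $j$ consists of $k$ rollouts with success probability $\pi_j$ and representations

$$h_{j,i}=\sqrt{u_j}\,e_j+\sqrt{1-u_j}\,e_{j,i},\qquad u_j=\varrho_j/r_j<1,$$

where the vectors $e_j$ and $e_{j,i}$ are all orthonormal. At strength $\rho_l$, group $j$ is equicorrelated with $\varrho=\varrho_jr_l/r_j$. Lemma 3(a), applied to group $l$, gives

$$\mathrm{OPT}_{\rho_l}(k)\ge k\pi_l/11 .$$

*Earlier groups are redundant.* For $j<l$ and large $k$, we have $1/3\le\varrho_j<\varrho\le1/2$ and $\varrho-\varrho_j\ge(l-j)/(12J)$. Also $\sqrt{1-\varrho}\le\sqrt{1-\varrho_j}-(\varrho-\varrho_j)/2$. The parameter $s$ of Lemma 3 therefore satisfies

$$s\ge-1+\frac{\tau(l-j)}{24J}\ge16(l-j).$$

*No set is good at all strengths.* Let $S$ contain $n_j$ rollouts of group $j$, with $\sum_jn_j\le k$. Use the union bound for the groups $j\ge l$ and Lemma 3(b) for the groups $j<l$. For large $k$,

$$\begin{aligned}\frac{P_{\rho_l}(S)}{k\pi_l}&\le\sum_{j\ge l}\frac{n_j}k\,e^{l-j}+\sum_{j<l}e^{l-j}\Big(\frac{n_j}k\,e^{-2(l-j)^2}+9\tau e^{-4\tau(l-j)}\Big)\\&\le\sum_j\frac{n_j}k\,e^{-|l-j|}+e^{-\tau}.\end{aligned}$$

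Summing the last expression over $l$ gives at most $\frac{e+1}{e-1}+Je^{-\tau}\le3$. Hence every $S$ satisfies

$$\frac1J\sum_{l=1}^J\frac{P_{\rho_l}(S)}{\mathrm{OPT}_{\rho_l}(k)}\le\frac{33}J .$$

Take the expectation over $S$, and choose the $l$ with the smallest term. ∎

### B.6 Proof of Proposition 1

Both pools consist of two groups $\mathcal A$ and $\mathcal B$ of $k$ rollouts each. The representations in $\mathcal B$ are orthonormal and orthogonal to those in $\mathcal A$, so the outcomes in $\mathcal B$ are independent.

(a) Let $t=5\tau/4$ and $p=\bar\Phi(t)$, and define $\varrho_*=9/25+o(1)$ by $t\sqrt{1-\varrho_*}=\tau+1$. Give the rollouts in $\mathcal A$ success probability $p$ and pairwise inner products $2\varrho_*$. Give those in $\mathcal B$ success probability $p/12$.

At strength 1, Lemma 3(a) shows that each missing member of $\mathcal A$ adds at least $p/11$ to any subset of $\mathcal A$. Each member of $\mathcal B$ adds at most $p/12$ to any set. So $\mathcal A$ is the unique maximizer of $P_1$.

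At a fixed strength $\rho>1$ we have $r>1/2$, and the correlation within $\mathcal A$ is $2r\varrho_*$. Thus

$$s=\Big(1-\tfrac54\sqrt{1-18r/25}+o(1)\Big)\tau,$$

and the limiting coefficient is positive. Lemma 3(b) gives $P_\rho(\mathcal A)\le k^{-c'}kp$ for some $c'>0$ depending on $\rho$. Since $kp\le1$, we have $P_\rho(\mathcal B)\ge1-e^{-kp/12}\ge kp/24$. This proves (a).

(b) Give all rollouts in $\mathcal A$ the same representation and success probability $1/k$. Give those in $\mathcal B$ success probability $1/(2k)$. Then $P_1(\mathcal B)\ge1-e^{-1/2}>0.39$, and Linear Probe returns $\mathcal A$.

To analyze PKTP, put $\lambda_j=\phi(q_j)/\Phi(-q_j)$ and $\kappa_j=\lambda_j(\lambda_j-q_j)$. For a current set $S$, put

$$\Omega=\Big(I+\sum_{i\in S}\kappa_ih_ih_i^\top\Big)^{-1},\qquad a_j=h_j^\top\Omega h_j,\qquad w_j=h_j^\top\Omega\sum_{i\in S}\lambda_ih_i .$$

By [1, Appendix A.2], PKTP adds the candidate $j$ that minimizes

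$$\Delta_j(S)=\log\Phi(-q_j)-\tfrac12\log(1+\kappa_ja_j)+\frac{2\lambda_jw_j+\lambda_j^2a_j-\kappa_jw_j^2}{2(1+\kappa_ja_j)} .$$

Here $q_j=-\sqrt2\,t_j$ and $\phi(t_j)\sim\tau p_j$. Therefore

$$\lambda_j\sim\sqrt{2\pi}\,\tau^2p_j^2,\qquad\kappa_j\sim\sqrt2\,\tau\lambda_j,\qquad\log\Phi(-q_j)=o(\lambda_j).$$

In particular, $k\kappa_j\to0$. So $a_j\to1$ and $w_j\to0$ uniformly over $|S|\le k$, and $\Delta_j(S)=-(1/2+o(1))\kappa_j$. The value of $\kappa_j$ in $\mathcal A$ is asymptotically four times that in $\mathcal B$, so PKTP also returns $\mathcal A$.

It remains to bound $P_1(\mathcal A)$. A rollout $i\in\mathcal A$ is correct when $g+\mathbf m_i>\sqrt2\,\tau$, where $g$ is a shared standard Gaussian. Put $a=(\sqrt2-1)\tau$. If $i$ is correct and $g\le a$, then

$$ag+\tau\mathbf m_i=\tau(g+\mathbf m_i)-(\tau-a)g>a^2+\tau^2,$$

which has probability at most $e^{-(a^2+\tau^2)/2}$. Adding $\Pr[g>a]\le e^{-a^2/2}$ to the union bound over $i$ gives

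$$P_1(\mathcal A)\le e^{-a^2/2}\big(1+ke^{-\tau^2/2}\big)=k^{-(3-2\sqrt2)+o(1)} .\qquad∎$$
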